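\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lbrs}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\dist}{dist}

\title[The Critical Batch Size of the DGM]{The Critical Batch Size of the Deep Galerkin Method for Finite State Mean Field Control Problems}
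\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The uniform deep Galerkin method (DGM) of Hofgard, Sun, and Cohen solves the Hamilton--Jacobi--Bellman equation of a mean field control problem with $d$ states by minimizing the largest residual in a random batch of $M$ points. We ask how large the batch must be for a vanishing loss to force convergence to the value function. For networks with second derivatives bounded by $K$, the critical size is $K^{d-1+o(1)}$. First, we bound the uniform error by a constant times the sum of the expected loss and $K^2M^{-2/(d-1)}$, and we show that both exponents are optimal. Then, we prove that if $M$ falls below $K^{d-1}$ by more than every power of $\log K$, every Lipschitz subsolution with the correct terminal value is a limit of networks with vanishing loss. Finally, we show that the threshold disappears for networks that are convex in the population: any batch size, and also the original $L^2$-loss, gives convergence in the interior of the simplex at an explicit rate.
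\end{abstract}
\maketitle

\noindent{\bf AMS Classification:} 49L12, 49N80, 35F21, 65M15, 68T07

\section{Introduction}
We study how many random points a neural solver must inspect in order to identify the solution of the Hamilton--Jacobi--Bellman (HJB) equation
\begin{align}\label{eq:hjb}
\begin{split}
&-\partial_tV(t,m)+\sum_{i\in\lbrs d}m_iH^i(t,m,D^iV(t,m))=0,\\
&V(T,m)=G(m).
\end{split}
\end{align}
Here $d\ge2$, $\lbrs d=\{1,\dots,d\}$, the variable $m$ ranges over the probability simplex $S_d$, and $D^iV=(\partial_{m_j-m_i}V)_{j\in\lbrs d}$. The solution $V$ is the value function of a finite state mean field control problem (MFCP).

Hofgard, Sun, and Cohen \cite{HSC} proved that networks whose residual and terminal error tend to zero in $L^\infty$ converge uniformly to $V$. Their algorithm, a variant of the deep Galerkin method (DGM) of \cite{SS}, cannot evaluate a supremum. What it minimizes is the expected maximum $L_M$ over a batch of $M$ uniform samples. A network with large second derivatives can place its residual on a set that the batch usually misses. This leads to our question: \emph{how fast must the batch size grow with the curvature of the network for $L_M\to0$ to imply convergence to $V$, and what are the possible limits if it grows more slowly?}

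\subsection{Mean Field Control Problems}
\subsubsection{Literature review}
An MFCP describes many cooperating agents through the distribution of their states; see \cite{CD} for the general theory. In the finite state case, Cecchin \cite{Ce} characterized $V$ by Equation~\eqref{eq:hjb}, proved its regularity for convex costs, and obtained the rate at which the $N$-agent values approach it. The DGM with a maximum-type loss was analyzed for this equation in \cite{HSC}, and for the finite state master equation in \cite{CLZ}.

\subsubsection{MFCP model}
Put $n=d-1$. We parametrize $S_d$ by
\[
\Delta:=\Big\{x\in\R^n:x_i\ge0,\ \sum_ix_i\le1\Big\},\qquad m_i(x)=x_i\ \ (i\le n),\qquad m_d(x)=1-\sum_ix_i.
\]
A control selects transition rates $a=(a_{ij})_{i\ne j}$ in $[0,\bar a]$, where $\bar a>0$. The population then follows $\dot x=b(x,a)$ and pays the running cost $F$, where
\[
b_i(x,a):=\sum_{j\ne i}(m_ja_{ji}-m_ia_{ij}),\qquad F(t,a,x):=\sum_{i\in\lbrs d}m_if(t,i,a_i,m),
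\]
and $a_i$ is the $i$th row of $a$. The value $V(t,x)$ is the infimum of $\int_t^TF\,d\tau+G(x_T)$ over measurable controls. With $H^i(t,m,\zeta):=\max_{a_i}\{-\sum_{j\ne i}a_{ij}\zeta_j-f(t,i,a_i,m)\}$, the first line of Equation~\eqref{eq:hjb} becomes $\sL[V]=0$ on $Q:=[0,T]\times\Delta$, where
\begin{equation}\label{eq:H}
\sL[\varphi]:=-\partial_t\varphi+H(t,x,\nabla\varphi),\qquad H(t,x,p):=\max_a\{-b(x,a)\cdot p-F(t,a,x)\}.
\end{equation}

\subsection{Numerical Solutions from Sampled Residuals}
The known guarantees for a sampled maximum estimate the supremum of the residual by a covering argument; see \cite[Lemma 1]{CLZ}, \cite[Proposition 3.1]{HSC}, and \cite[Theorem C.1]{KKCK}. If the residual is $K$-Lipschitz on the $d$-dimensional set $Q$, this requires about $(K/\eps)^d$ points for accuracy $\eps$. The $L^1$ theory of Lin and Tadmor \cite{LT} avoids the supremum, but its constant is exponential in the semiconcavity bound.

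In the other direction, it is classical that first-order equations have many almost everywhere solutions \cite{DM}. Jimenez et al.\ \cite{J} observed that trained networks do converge to them. The standard examples are folded along hypersurfaces. Rounding such a fold with curvature $K$ leaves a residual on a set of volume about $1/K$, so these examples only defeat batches of size $o(K)$, in every dimension. One can exclude them by changing the loss, for instance to the residual of a monotone scheme \cite{ETM}. Instability of the $L^2$-loss for some second-order HJB equations was shown in \cite{WLHW}.

Convex networks were proposed for HJB equations by Liu, Ding, Zhang, and Zhou \cite{LDZZ}. Their criterion concerns exact almost everywhere solutions that are $\sC^1$ in time. The result closest to our last theorem is the convex selection principle \cite[Theorem 3.21]{DoM}. For Hamiltonians that depend only on the gradient, it identifies a jointly convex, Lipschitz, almost everywhere solution with $\sC^1$ data as the viscosity solution. Neither statement estimates the error by the residual.

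\subsection{Main Results}
The arguments above leave the critical batch size between $K$ and $K^d$. We show that its exponent is exactly $d-1$, for every MFCP that satisfies the assumptions of \cite{HSC}. The results are as follows.
\begin{itemize}
\item In Theorem~\ref{th:upper}, we prove that $|\nabla^2\varphi|\le K$ implies
\[
\|\varphi-V\|_\infty\le C\big(L_M(\varphi)+K^2M^{-2/(d-1)}\big).
\]
Thus $(K/\sqrt\eps)^{d-1}$ points suffice for accuracy of order $\eps$. A sharper form shows that $M\ge cK^{d-1}$ already suffices for convergence.
\item In Theorem~\ref{th:lower}, our main result, we treat batches that are smaller than $K^{d-1}$ by more than every power of $\log K$. The Lipschitz limits of networks with vanishing loss are then exactly the Lipschitz subsolutions with terminal value $G$.
\item The proof of Theorem~\ref{th:lower} rests on Proposition~\ref{prop:defects}, which approximates any subsolution by smooth functions whose residual is small outside a thin neighborhood of a \emph{one-dimensional} set.
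\item In Theorem~\ref{th:convex}, we show that a lower bound on $\nabla^2\varphi$, such as convexity, removes the need for large batches. The same theorem gives a rate for the $L^2$-loss, whose convergence was left open in \cite[Section 3.4]{HSC}.
\end{itemize}

Our construction borrows from Nash \cite{Na} the scheme of adding many small corrugations. The new ingredient is a corrugation whose spatial gradient degenerates only along line segments. Two results on the eikonal equation point in the same direction. De Lellis \cite{DL} showed that flat transition layers need not be optimal in dimension three and higher, and Caffarelli and Crandall \cite{CC} proved rigidity when the exceptional set has zero length.

\subsection{Notation}
Points of $\R^d=\R\times\R^n$ are written $z=(t,x)$. The symbol $\nabla$ denotes derivatives in $x$, and $D$ denotes derivatives in $z$. Matrices carry the operator norm, and we call $\max_Q|\nabla^2\varphi|$ the \emph{curvature} of $\varphi$. Functions in $\sC^k(Q)$ are restrictions of $\sC^k$ functions on $\R^d$. We write $B(z,s)$ for a Euclidean ball and $|E|$ for Lebesgue measure. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the MFCP, including $d$.

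\subsection{Organization}
Section~\ref{sec:known} collects the assumptions and the facts that we use. Section~\ref{sec:main} defines the losses and proves the three theorems. Section~\ref{sec:example} shows that the rates are optimal.

\section{Assumptions and Known Results for the MFCP}\label{sec:known}
\subsection{Assumptions for the MFCP}
The hypotheses of \cite{HSC} are in force throughout.

\smallskip\noindent\textbf{Assumption A.} \emph{$F$ is continuous, and Lipschitz in $(t,x)$ uniformly in $a$.}

\smallskip\noindent\textbf{Assumption B.} \emph{$f$ is continuously differentiable and uniformly strongly convex in the rates, and $\nabla_af$ is uniformly Lipschitz in $m$.}

\smallskip\noindent\textbf{Assumption C.} \emph{$F(\cdot,a,\cdot)$ and $G$ are of class $\sC^{1,1}$, and $G$ is convex. As a function of the fluxes $(m_ia_{ij})$ and of $m$ in the interior of the simplex, the running cost is jointly convex.}

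\subsection{Known Regularity and Approximation Results}
We use the following two results.

\begin{proposition}[{\cite[Theorem 2.9]{Ce}; see \cite[Proposition 2.1]{HSC}}]\label{prop:V}
The value function belongs to $\sC^{1,1}(Q)$ and satisfies $\sL[V]=0$ on $Q$ and $V(T,\cdot)=G$.
\end{proposition}

\begin{proposition}[{\cite[Theorem 3]{Ho}}]\label{prop:hornik}
Fix a bounded, nonconstant activation in $\sC^2(\R)$, such as $\tanh$. Networks with one hidden layer and a linear output are dense in $\sC^2(Q)$.
\end{proposition}

All networks constructed below are of this type. To smooth a function $u$ on $Q$, we fix a smooth probability density $\pi$ supported in the interior of $Q$ and set
\begin{equation}\label{eq:moll}
u^s(z):=\int u((1-s)z+s\zeta)\,\pi(\zeta)\,d\zeta,\qquad 0<s<1.
\end{equation}
This function is smooth in a neighborhood of $Q$. We also need some elementary properties of $H$.

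\begin{proposition}\label{prop:H}
The following hold.
\begin{enumerate}
\item[(i)] $H$ is continuous, and it is convex and Lipschitz in $p$. The gradient $\nabla_pH$ is continuous, and it is Lipschitz in $(x,p)$ uniformly in $t$.
\item[(ii)] If $\psi\in\sC^1(\Delta)$ attains its maximum at $x$, then $\lambda\mapsto H(t,x,p+\lambda\nabla\psi(x))$ is nondecreasing on $\R$. If $\psi=-m_i$ and $m_i(x)=0$, it tends to $+\infty$ as $\lambda\to\infty$.
\item[(iii)] $H(t,x,p)\ge\bar a\,(\min_im_i)\max_j|p_j|-\|F\|_\infty$.
\item[(iv)] The drift $\beta:=-\nabla_pH(t,x,\nabla V)$ is continuous, and Lipschitz in $x$. Its flow $(Y_\tau)_{\tau\in[t,T]}$, started from $Y_t=y\in\Delta$, stays in $\Delta$ and is uniformly bi-Lipschitz in $y$. Moreover, $\dist(Y_\tau,\partial\Delta)\ge c\dist(y,\partial\Delta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Assumption B, the maximizer in $H^i$ is unique and Lipschitz in $(m,\zeta)$. These maximizers are the rows of a matrix $a^*$ with $\nabla_pH=-b(x,a^*)$. Since $H$ is continuous, and convex and differentiable in $p$, its gradient in $p$ is jointly continuous. This proves (i).

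Every controlled trajectory stays in $\Delta$. Hence $b(x,a)\cdot\nabla\psi(x)\le0$ for all $a$ at a maximum of $\psi$. If $m_i(x)=0$ and all rates equal $\bar a$, then $b\cdot\nabla m_i=\bar a$. Both parts of (ii) now follow from \eqref{eq:H}. For (iii), set $p_d=0$ and note that $\max_a(-b\cdot p)=\bar a\sum_{i,j}m_i(p_i-p_j)_+$. Finally, (iv) follows from (i), Proposition~\ref{prop:V}, Gronwall's inequality, and the bound $\dot m_i\ge-d\bar a\,m_i$.
\end{proof}

\section{The Sampled DGM Loss and the Main Results}\label{sec:main}
We first describe what the sampled loss controls. We then treat large batches in Section~\ref{sec:upper}, small batches in Section~\ref{sec:lower}, and convex networks in Section~\ref{sec:convex}.

\subsection{The Sampled DGM Loss}
Let $Z_1,Z_2,\dots$ and $X_1,X_2,\dots$ be independent uniform samples from $Q$ and $\Delta$, respectively. The population loss of the uniform DGM \cite{HSC} and the $L^2$-loss of \cite{SS} are
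\begin{align*}
L_M(\varphi)&:=\E\max_{j\le M}|\sL[\varphi](Z_j)|+\E\max_{j\le M}|\varphi(T,X_j)-G(X_j)|,\\
\tilde L(\varphi)&:=\E|\sL[\varphi](Z_1)|^2+\E|\varphi(T,X_1)-G(X_1)|^2.
\end{align*}
Both are continuous on $\sC^1(Q)$. Given $\varphi\in\sC^1(Q)$, we write $r:=\sL[\varphi]$ and $w:=\varphi-V$. By Proposition~\ref{prop:H}(i),
\begin{equation}\label{eq:w}
\partial_tw+\beta\cdot\nabla w=\sB-r,\qquad\text{where}\quad0\le\sB\le C|\nabla w|^2.
\end{equation}
Errors accumulate along trajectories, and a tube of radius $s$ around a trajectory has volume of order $s^n$. We therefore define
\[
\sE(s):=s^{-n}\sup_\omega\int_Q|r|\,\omega\,dz+s^{-n}\sup_\omega\int_\Delta|w(T,\cdot)|\,\omega\,dx,
\]
where each supremum is over measurable weights with $0\le\omega\le1$ and $\int\omega\le s^n$. Weights that obey these two bounds up to a constant are covered after division by that constant.

\begin{proposition}\label{prop:sampling}
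For $s>0$ and $M\ge1$,
\[
\sE(s)\le CL_M(\varphi)\Big(1+\frac1{Ms^n}\Big)\qquad\text{and}\qquad\sE(s)\le Cs^{-n/2}\tilde L(\varphi)^{1/2}.
\]
\end{proposition}
\begin{proof}
The second bound is the Cauchy--Schwarz inequality. For the first, let $R_j=|r(Z_j)|$ and $\ell=\E\max_{j\le M}R_j$. For $\lambda>2\ell$, put $q=\mathbb P(R_1>\lambda)$. Markov's inequality gives $(1-q)^M\ge1/2$, so
\[
\mathbb P\Big(\max_{j\le M}R_j>\lambda\Big)\ge Mq(1-q)^{M-1}\ge Mq/2.
\]
Integrating in $\lambda$ yields $\E(R_1-2\ell)_+\le2\ell/M$. Hence $\E[R_1\omega(Z_1)]\le2\ell\,(\E\omega(Z_1)+1/M)$ whenever $0\le\omega\le1$. The same argument applies to the terminal term.
\end{proof}

\subsection{Convergence Above the Critical Batch Size}\label{sec:upper}
The next estimate places no bound on the time derivatives of $\varphi$.

\begin{theorem}\label{th:upper}
Let $K\ge1$, and let $\varphi\in\sC^2(Q)$ have curvature at most $K$. For every $M\ge1$,
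\begin{equation}\label{eq:upper1}
\|\varphi-V\|_\infty\le C\bigg(L_M(\varphi)+\Big(\frac{K^{d-1}L_M(\varphi)}M\Big)^{2/(d+1)}\bigg).
\end{equation}
In particular,
\begin{equation}\label{eq:upper2}
\|\varphi-V\|_\infty\le C\big(L_M(\varphi)+K^2M^{-2/(d-1)}\big).
\end{equation}
\end{theorem}
\begin{proof}
Define $\tilde H(t,x,q):=H(t,x,\nabla V+q)-H(t,x,\nabla V)$, so that $-\partial_tw+\tilde H(t,x,\nabla w)=r$. The gradient $\nabla_q\tilde H$ is Lipschitz in $(x,q)$, and $\tilde H(t,x,0)=0$. Therefore
\[
|\tilde H(t,x',q)-\tilde H(t,x,q)|\le C|x'-x||q|.
\]
For $0<s\le1/2$, let $\langle\cdot\rangle(t,x)$ denote the spatial average over $(1-s)x+s\Delta\subset\Delta$. Put
\[
\bar w:=\langle w\rangle,\qquad\bar q:=\langle\nabla w\rangle=\frac{\nabla\bar w}{1-s},\qquad P:=\|\nabla w\|_\infty.
\]
For $x'$ in the averaging set, we have $|x'-x|\le Cs$ and $|\nabla w(t,x')-\bar q|\le CKs$. Thus
\[
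\tilde H(t,x',\nabla w(t,x'))=\tilde H(t,x,\bar q)+\nabla_q\tilde H(t,x,\bar q)\cdot(\nabla w(t,x')-\bar q)+O(sP+K^2s^2).
\]
The linear term has average zero, and we obtain
\begin{equation}\label{eq:avg}
|-\partial_t\bar w+\tilde H(t,x,\bar q)|\le\langle|r|\rangle+C(sP+K^2s^2).
\end{equation}

By Proposition~\ref{prop:H}(ii), $\tilde H(t,x,\bar q)$ is nonnegative at every maximum of $\bar w(t,\cdot)$ over $\Delta$ and nonpositive at every minimum. The function $t\mapsto\max_x\bar w(t,x)$ is Lipschitz, and for almost every $t$ its derivative equals $\partial_t\bar w$ at a maximizer. The analogous statement holds for the minimum. Integrating \eqref{eq:avg} backward from $T$ gives
\[
\|\bar w\|_\infty\le\max_x\langle|w|\rangle(T,x)+\int_0^T\max_x\langle|r|\rangle(t,x)\,dt+C(sP+K^2s^2).
\]
Choose a Borel maximizer $x(t)$ in the integral. The corresponding averaging sets form a subset of $Q$ of measure $T|\Delta|s^n$. Hence the first two terms are at most $C\sE(s)$. Since $\|w-\bar w\|_\infty\le CsP$,
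\begin{equation}\label{eq:pre}
\|w\|_\infty\le C(\sE(s)+sP+K^2s^2).
\end{equation}

It remains to absorb $sP$. For $x,y\in\Delta$ and $0<\sigma\le1$, Taylor's formula gives
\[
\sigma|\nabla w(t,x)\cdot(y-x)|\le2\|w\|_\infty+CK\sigma^2.
\]
Taking differences over the vertices $y$ yields $P\le C(\|w\|_\infty/\sigma+K\sigma)$. Choose $\sigma=s/s_0$, with $s_0$ a sufficiently small constant. Then \eqref{eq:pre} and Proposition~\ref{prop:sampling} imply
\[
\|w\|_\infty\le C\Big(L_M+\frac{L_M}{Ms^n}+K^2s^2\Big),\qquad0<s\le s_0.
\]
To get \eqref{eq:upper1}, take $s=\min\{s_0,(L_M/(MK^2))^{1/(n+2)}\}$, or let $s\to0$ if $L_M=0$. To get \eqref{eq:upper2}, take $s=s_0M^{-1/n}$.
\end{proof}

\begin{remark}
An admissible $K$ can be read from the weights. A network $\sum_jc_j\sigma(W_j\cdot x+\alpha_jt+\theta_j)$ has curvature at most $\|\sigma''\|_\infty\sum_j|c_j||W_j|^2$.
\end{remark}

\subsection{Limits of Neural Network Approximators Below the Critical Batch Size}\label{sec:lower}
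We now identify the possible limits when the batch is smaller.

\begin{definition}
A \emph{Lipschitz subsolution} is a Lipschitz function $u:Q\to\R$ with $\sL[u]\le0$ almost everywhere and $u(T,\cdot)=G$.
\end{definition}

One example is $V-c(T-t)$ for any $c\ge0$. Another is $G-c(T-t)$ for all large $c$; its spatial gradient carries no information about the running cost.

\begin{theorem}\label{th:lower}
Let $K_k\to\infty$, and let the batch sizes $M_k\ge1$ satisfy
\begin{equation}\label{eq:sub}
\frac{M_k(\log K_k)^J}{K_k^{d-1}}\longrightarrow0\qquad\text{for every }J\in\mathbb N.
\end{equation}
For a Lipschitz function $u$ on $Q$, the following are equivalent.
\begin{enumerate}
\item[(i)] $u$ is a Lipschitz subsolution.
\item[(ii)] There are networks $\varphi_k$ with $|D^2\varphi_k|\le K_k$ on $Q$ such that $L_{M_k}(\varphi_k)\to0$ and $\varphi_k\to u$ uniformly on $Q$.
\end{enumerate}
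In (ii), one can also arrange that $\tilde L(\varphi_k)\to0$.
\end{theorem}

Together with \eqref{eq:upper1}, this determines the critical exponent.

\begin{corollary}\label{cor:critical}
Let $K_k\to\infty$ and $M_k=\lceil K_k^\gamma\rceil$, where $\gamma\ge0$. The implication
\[
L_{M_k}(\varphi_k)\to0\quad\Longrightarrow\quad\|\varphi_k-V\|_\infty\to0
\]
holds for all sequences of networks $\varphi_k$ of curvature at most $K_k$ if and only if $\gamma\ge d-1$.
\end{corollary}

We prove Theorem~\ref{th:lower} through three propositions. The first deals with the boundary of the simplex, where $H$ is not coercive.

\begin{proposition}\label{prop:boundary}
Let $u$ be a Lipschitz subsolution and $\eps>0$. There are $u_0\in\sC_c^\infty(\R^d)$ and a compact set $\Delta'$ in the interior of $\Delta$ such that
\[
|u_0-u|\le\eps\ \text{ and }\ \sL[u_0]<\eps\ \text{ on }Q,\qquad\sL[u_0]>-\eps\ \text{ on }[0,T]\times(\Delta\setminus\Delta').
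\]
\end{proposition}
\begin{proof}
By Jensen's inequality and the continuity of $H$, the functions \eqref{eq:moll} satisfy $\sL[u^s]\le o(1)$ uniformly on $Q$. After a cutoff outside $Q$, we obtain $\hat u\in\sC_c^\infty(\R^d)$, as close to $u$ on $Q$ as we wish, with $\sL[\hat u]<\eps$ on $Q$.

We correct $\hat u$ on the face $Q_i:=Q\cap\{m_i=0\}$. Put
\[
\Psi(z,\lambda):=-\partial_t\hat u(z)+H(z,\nabla\hat u(z)-\lambda\nabla m_i).
\]
For $z\in Q_i$, this function is nondecreasing and unbounded in $\lambda$, by Proposition~\ref{prop:H}(ii). Hence $\{\lambda\ge0:|\Psi(z,\lambda)|<\eps\}$ is a nonempty interval. Membership is an open condition in $z$, so a partition of unity gives a nonnegative $A\in\sC_c^\infty(\R^d)$ with $|\Psi(z,A(z))|<\eps$ on $Q_i$.

Set $\hat u_\ell:=\hat u+\ell Ae^{-m_i/\ell}$. As $\ell\to0$, we have uniformly on $Q$
\[
\sL[\hat u_\ell](z)=\Psi(z,A(z)e^{-m_i/\ell})+O(\ell).
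\]
Where $m_i\ge\sqrt\ell$, this equals $\sL[\hat u](z)+o(1)$. Elsewhere, it lies between $\Psi(\bar z,0)-o(1)$ and $\Psi(\bar z,A(\bar z))+o(1)$, where $\bar z$ is the nearest point of $Q_i$. By compactness, for small $\ell$ we have $\sL[\hat u_\ell]<\eps$ on $Q$ and $\sL[\hat u_\ell]>-\eps$ on $Q_i$. We also have $\sL[\hat u_\ell]\ge\sL[\hat u]-o(1)$ on $Q$.

We can therefore treat the $d$ faces in turn without losing the strict inequalities already obtained. By continuity, the final lower bound holds in a neighborhood of $[0,T]\times\partial\Delta$.
\end{proof}

The next proposition supplies the corrugation. Fix $h\in(0,1/2)$. A \emph{scale} is a $1$-Lipschitz function $\rho:\R^d\to[h,1]$, and its \emph{size} is
\[
I(\rho):=\sup_{z\in\R^d}\int_{B(z,1)}\rho^{-n}.
\]
A scale will record the length on which our functions vary. The residual will be allowed to be large only on $\{\rho=h\}$, and
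\begin{equation}\label{eq:bad}
|Q\cap\{\rho=h\}|\le Ch^nI(\rho).
\end{equation}

\begin{proposition}\label{prop:corr}
There is $c_0>0$, depending only on $d$, with the following property. Let $\eta\in(0,1)$, let $\rho$ be a scale, and let $v\in\sC^1(\R^d;\R^n)$ satisfy $|v|\le C_v$ and $|Dv|\le C_v/\rho$. Then there are a scale $\rho'\le\rho$ and $\phi\in\sC^\infty(\R^d)$ such that
\begin{enumerate}
\item[(a)] $|\phi|\le\eta\rho$, $\ |\nabla\phi|\le2$, and $|\partial_t\phi+v\cdot\nabla\phi|\le3\eta$ everywhere;
\item[(b)] $|\nabla\phi|\ge c_0$ on $\{\rho'>h\}$;
\item[(c)] $|D^k\phi|\le C_k(\rho')^{1-k}$ for all $k\ge1$, and $I(\rho')\le C|\log h|\,I(\rho)$.
\end{enumerate}
The constants in (c) depend only on $d$, $C_v$, $\eta$, and $k$.
\end{proposition}
\begin{proof}
Constants in this proof may depend on $d$, $C_v$, and $\eta$, but not on $h$ or $\rho$.

\emph{Step 1: a covering adapted to $v$.} Define
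\[
A_z(\tau,y):=(\eta\tau,\,y-\tau v(z)),\qquad\|\zeta\|_z:=|A_z\zeta|.
\]
There is $C_*\ge1$ with $C_*^{-1}|\zeta|\le\|\zeta\|_z\le C_*|\zeta|$. Put $\ell:=\lambda\rho$. We choose $\lambda\le\eta/5$ so small that $|z'-z|\le20C_*\ell(z)$ implies
\begin{equation}\label{eq:slow}
|z'-z|\le\frac{\rho(z)}{20},\qquad|v(z')-v(z)|\le\eta,\qquad\frac{\rho(z')}{\rho(z)},\ \frac{\|\zeta\|_{z'}}{\|\zeta\|_z}\in\Big[\frac12,2\Big]\quad(\zeta\ne0).
\end{equation}
Let $E_z:=\{z':\|z'-z\|_z<\ell(z)\}$, and take a maximal disjoint family $(E_{z_i})$. It is locally finite because $\rho\ge h$. Every $E_z$ meets some $E_{z_i}$. Applying \eqref{eq:slow} at whichever of the two centers has the larger $\ell$, we find that
\begin{equation}\label{eq:cover}
\text{for every $z$ there is $i$ with }\|z-z_i\|_{z_i}\le4\ell(z).
\end{equation}

Call $i$ \emph{near} $z$ if $\|z-z_i\|_{z_i}\le20\ell(z)$; in that case \eqref{eq:slow} holds with $z'=z_i$. Call two indices \emph{adjacent} if they are near a common point. If $j$ is adjacent to $i$, their norms and their radii agree within a factor of $4$. Thus $E_{z_j}$ lies in a dilate of $E_{z_i}$ by an absolute factor, and $|E_{z_j}|\ge16^{-d}|E_{z_i}|$. By disjointness, each index is adjacent to fewer than $N$ others, where $N$ depends \emph{only on $d$}. We can therefore choose colors $c(i)\in\{1,\dots,N\}$ so that distinct adjacent indices have different colors.

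\emph{Step 2: a piecewise affine function.} Fix disjoint finite sets $\Xi_1,\dots,\Xi_N$ of vectors $\xi=(\xi^0,\xi')$ in the unit ball of $\R\times\R^n$ such that
\[
\max_{\xi\in\Xi_c}\xi\cdot\zeta\ge|\zeta|/2\qquad\text{for all $c$ and $\zeta$}.
\]
We choose them in general position: the spatial parts $\xi'$ of any $n$ distinct vectors of $\bigcup_c\Xi_c$ are linearly independent, and those of any $n+1$ are affinely independent. Let $2c_0>0$ be the least distance from the origin to the convex hull of at most $n$ spatial parts. These choices depend only on $d$.

The \emph{pieces} with index $i$ are the affine functions
\[
\psi_{i,\xi}(z):=\xi\cdot A_{z_i}(z-z_i),\qquad\xi\in\Xi_{c(i)}.
\]
Set $\psi:=\min_i\max_\xi\psi_{i,\xi}$. The pieces and $\psi$ are $C_*$-Lipschitz, and $0\le\psi\le4\ell$ by \eqref{eq:cover}. Suppose that $|z'-z|\le\ell(z)/C_*$ and that $i$ attains the minimum at $z'$. Then $\|z'-z_i\|_{z_i}\le2\psi(z')\le16\ell(z)$, so $i$ is near $z$. Hence, at each point of $B(z,\ell(z)/C_*)$, the function $\psi$ equals a piece whose index is near $z$. By the coloring, different pieces of this kind have different vectors $\xi$. They satisfy
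\begin{equation}\label{eq:pieces}
\nabla\psi_{i,\xi}=\xi',\qquad|\partial_t\psi_{i,\xi}+v(z)\cdot\nabla\psi_{i,\xi}|=|\eta\xi^0+(v(z)-v(z_i))\cdot\xi'|\le2\eta.
\end{equation}

\emph{Step 3: the new scale.} Take $n+1$ pieces with different vectors $\xi$. By affine independence, for each $t$ they agree at exactly one $x$, so they agree exactly on a line. The distance from any point $z$ to this line is at most $C$ times the largest difference between their values at $z$.

For each $i$, form all such lines from pieces whose indices are equal or adjacent to $i$, and intersect them with the closed ball of radius $\rho(z_i)/4$ around $z_i$. This attaches a bounded number of segments to $i$. Let $\Sigma$ be the union of all the segments, and define
\[
\rho':=\max\big\{h,\ \min\{\rho/2,\ \dist(\cdot,\Sigma)\}\big\}.
\]
This is a scale, and $\rho'\le\rho$. If $\dist(z,\Sigma)<\rho(z)/2$ and the nearest segment is attached to $i$, then
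\[
|z-z_i|\le\tfrac12\rho(z)+\tfrac14\rho(z_i)\le\tfrac12|z-z_i|+\tfrac34\rho(z_i).
\]
Consequently,
\[
(\rho')^{-n}\le2^n\rho^{-n}+\sum_i\ \sum_{S\text{ attached to }i}\mathbf 1_{B(z_i,2\rho(z_i))}\max\{h,\dist(\cdot,S)\}^{-n}.
\]
A line has codimension $n$, so each summand has integral at most $C\rho(z_i)|\log h|$. Moreover, $|E_{z_i}|\ge c\rho(z_i)^{n+1}$, which gives $\rho(z_i)\le C\int_{E_{z_i}}\rho^{-n}$. The indices that contribute on $B(z,1)$ have disjoint sets $E_{z_i}\subset B(z,4)$. Summing over them proves $I(\rho')\le C|\log h|I(\rho)$.

\emph{Step 4: at most $n$ pieces meet away from $\Sigma$.} Let $0<\mu\le\lambda/C_*$. Denote by $\mathcal P(z)$ the set of pieces with index near $z$ that agree with $\psi$ somewhere in $B(z,\mu\rho'(z))$. By Step 2, almost everywhere in this ball $D\psi$ is the gradient of a member of $\mathcal P(z)$. We claim that, for small $\mu$,
\begin{equation}\label{eq:few}
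\#\mathcal P(z)\le n\qquad\text{whenever }\rho'(z)>h.
\end{equation}
Otherwise, $n+1$ members have values at $z$ within $2C_*\mu\rho'(z)$ of $\psi(z)$. Their line then contains a point $z'$ with $|z'-z|\le C\mu\rho'(z)\le\rho'(z)/20$. If $i$ is the index of one of them, \eqref{eq:slow} gives $|z'-z_i|\le\rho(z)/10\le\rho(z_i)/4$. Thus $z'\in\Sigma$. This is impossible, since $\rho'(z)>h$ implies $\dist(z,\Sigma)\ge\rho'(z)$.

\emph{Step 5: smoothing.} Take a Whitney partition of unity $(\omega_j)$ for the $1$-Lipschitz function $\rho'$; see \cite[Section 1.4]{Hor}. That is, $\omega_j\ge0$ is supported in a ball $B(y_j,\rho'(y_j)/2)$, the supports have bounded overlap, and $|D^k\omega_j|\le C_k\rho'(y_j)^{-k}$. Let $\psi^j$ be the standard mollification of $\psi$ with radius $\mu\rho'(y_j)/2$. On the support of $\omega_j$, this radius lies between $\mu\rho'/3$ and $\mu\rho'$.

Put $\phi:=\sum_j\omega_j\psi^j$. Then $|\phi|\le4\ell+C_*\mu\rho'\le\eta\rho$, and
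\[
D\phi=\sum_j\omega_jD\psi^j+\sum_j(\psi^j-\psi)D\omega_j.
\]
At $z$, the first sum lies in the convex hull of the gradients of the members of $\mathcal P(z)$. The second sum is $O(\mu)$. For small $\mu$, (a) follows from \eqref{eq:pieces}, and (b) follows from \eqref{eq:few} and the definition of $c_0$. The derivative bounds in (c) follow from the Leibniz rule, applied at $z$ to $\phi-\psi(z)=\sum_j\omega_j(\psi^j-\psi(z))$.
\end{proof}

We now add finitely many corrugations. Each one moves with the characteristic velocity, so it has almost no first-order effect on the residual. Its second-order effect raises the residual by a fixed amount. Because $c_0$ depends only on $d$, the number of steps can be fixed in advance.

\begin{proposition}\label{prop:defects}
Let $u$ be a Lipschitz subsolution and $\eps\in(0,1)$. There are $J$ and $C$, which may depend on $u$ and $\eps$, with the following property. For every $h\in(0,1/2)$, some $\varphi\in\sC^\infty(\R^d)$ satisfies $|\varphi-u|\le2\eps$, $|D\varphi|\le C$, and $|D^2\varphi|\le C/h$ on $Q$, and
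\[
\big|\{z\in Q:|\sL[\varphi](z)|>4\eps\}\big|\le Ch^{d-1}|\log h|^J.
\]
\end{proposition}
\begin{proof}
All constants in this proof are independent of $h$.

\emph{Step 1: a path of Hamiltonians.} Take $u_0$ and $\Delta'$ from Proposition~\ref{prop:boundary}. Choose a continuous $\Lambda:\Delta\to\R$ with $\Lambda\ge\|\partial_tu_0\|_\infty$ on $\Delta'$ and $\Lambda\le-\|F\|_\infty$ near $\partial\Delta$. Then
\begin{equation}\label{eq:start}
-\partial_tu_0+\max\{H(z,\nabla u_0),\Lambda\}\ge-\eps\qquad\text{on }Q.
\end{equation}
By Proposition~\ref{prop:H}(iii), there is $R\ge1+\|\nabla u_0\|_\infty$ such that $\max\{H,\Lambda\}=H$ for $|p|\ge R-1$.

Extend $H$ and $\max\{H,\Lambda\}$ to all $z\in\R^d$ through the nearest point projection onto $Q$. Mollify both in $(z,p)$ with the same narrow kernel, and add $\kappa|p|^2$ with $\kappa>0$ small. We obtain smooth functions $\underline H$ and $\overline H$ that are within $\eps$ of $H$ and $\max\{H,\Lambda\}$, respectively, on $Q\times\{|p|\le R+2\}$. Their derivatives of each order are bounded on $\R^d\times\{|p|\le R+2\}$. For some $\Gamma>0$,
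\[
0\le\overline H-\underline H\le\Gamma,\qquad\overline H=\underline H\ \text{ for }|p|\ge R,
\]
and the Hessians in $p$ of both functions have eigenvalues in $[2\kappa,2\Gamma]$.

Fix $\delta\in(0,1/3]$ and then $J\in\mathbb N$ so that
\begin{equation}\label{eq:param}
9\Gamma\delta^2\le\eps,\qquad\Gamma/J\le\kappa c_0^2\delta^2.
\end{equation}
For $0\le j\le J$, let $\sH_j:=(1-j/J)\overline H+(j/J)\underline H$.

\emph{Step 2: the induction.} We construct smooth functions $u_j$ on $\R^d$ and scales $\rho_j$ such that, with $e_j:=-\partial_tu_j+\sH_j(z,\nabla u_j)$,
\begin{enumerate}
\item[(1)] $|u_j-u_0|\le j\eps/J$, $\ |D^ku_j|\le C_{j,k}\rho_j^{1-k}$ for $k\ge1$, and $I(\rho_j)\le C_j|\log h|^j$;
\item[(2)] $|\nabla u_j|\le R+2$ on $\R^d$, and $-\partial_tu_j+\underline H(z,\nabla u_j)\le3\eps$ on $Q$;
\item[(3)] $e_j\ge-2\eps-j\eps/J$ on $Q\cap\{\rho_j>h\}$.
\end{enumerate}
For $j=0$, these hold with $\rho_0=1$, by Proposition~\ref{prop:boundary} and \eqref{eq:start}.

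Assume them for some $j<J$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. Define
\[
e:=-\partial_tu_j+\sH_{j+1}(z,\nabla u_j),\qquad v:=-\nabla_p\sH_{j+1}(z,\nabla u_j),\qquad\vartheta:=\chi(|\nabla u_j|-R)\,\chi(e/\eps).
\]
Then $e\ge e_j-\Gamma/J$, and $e=e_j$ wherever $|\nabla u_j|\ge R$. By the chain rule, $|D^kv|+|D^k\vartheta|\le C_k\rho_j^{-k}$ for $k\ge0$.

Apply Proposition~\ref{prop:corr} to $v$ and $\rho_j$, and set
\[
\rho_{j+1}:=\rho',\qquad W:=\delta\vartheta\phi,\qquad u_{j+1}:=u_j+W.
\]
We have $|\phi\,D\vartheta|\le C\eta$, with $C$ independent of $\eta$. We can therefore choose $\eta$, independently of $h$, so that
\[
|W|\le\eps/J,\qquad|\nabla W|\le3\delta,\qquad|\partial_tW+v\cdot\nabla W|\le\eps/J.
\]
Property (1) for $j+1$ follows from Proposition~\ref{prop:corr}(a),(c) and the Leibniz rule. Taylor's formula in $p$ and \eqref{eq:param} give
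\begin{equation}\label{eq:gain}
e-\eps/J+\kappa|\nabla W|^2\le e_{j+1}\le e+2\eps.
\end{equation}

We check (2). Where $\vartheta=0$, we also have $D\vartheta=0$, so $Du_{j+1}=Du_j$. Where $\vartheta>0$, we have $|\nabla u_j|<R+1$ and $e<\eps$. At such points $|\nabla u_{j+1}|\le R+2$ and $e_{j+1}\le3\eps$, which suffices because $\underline H\le\sH_{j+1}$.

We check (3). Since $\rho_{j+1}\le\rho_j$, property (3) for $j$ is available at every $z\in Q$ with $\rho_{j+1}(z)>h$. There are three cases at such a point.
\begin{itemize}
\item If $e\ge0$, then $e_{j+1}\ge-\eps/J$ by \eqref{eq:gain}.
\item If $|\nabla u_j|\ge R$, then $e=e_j$, so $e_{j+1}\ge e_j-\eps/J$.
\item Otherwise $\vartheta=1$ near $z$, so $|\nabla W|\ge c_0\delta$. By \eqref{eq:gain} and \eqref{eq:param},
\[
e_{j+1}\ge e_j-\Gamma/J-\eps/J+\kappa c_0^2\delta^2\ge e_j-\eps/J.
\]
\end{itemize}
This completes the induction.

\emph{Step 3: conclusion.} Take $\varphi=u_J$. Since $\sH_J=\underline H$, properties (2) and (3) give $|e_J|\le3\eps$ on $Q\cap\{\rho_J>h\}$. Hence $|\sL[\varphi]|\le4\eps$ there. The remaining claims follow from (1), the bound $\rho_J\ge h$, and \eqref{eq:bad}.
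\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Assume (i), and fix $\eps\in(0,1)$. Let $C$ and $J$ be as in Proposition~\ref{prop:defects}, and apply it with $h_k=2C/K_k$ for large $k$. The resulting function $\varphi$ satisfies $|D^2\varphi|\le K_k/2$. Its residual is bounded independently of $k$, and its terminal error is at most $2\eps$. A union bound over the batch gives
\[
L_{M_k}(\varphi)\le6\eps+C'M_kh_k^{d-1}|\log h_k|^J,\qquad\tilde L(\varphi)\le20\eps^2+C'h_k^{d-1}|\log h_k|^J,
\]
with $C'$ independent of $k$. The last terms tend to zero by \eqref{eq:sub}. By Proposition~\ref{prop:hornik}, for all large $k$ there is a network $\varphi_k$ with
\[
|D^2\varphi_k|\le K_k,\qquad\|\varphi_k-u\|_\infty\le3\eps,\qquad L_{M_k}(\varphi_k)\le7\eps,\qquad\tilde L(\varphi_k)\le21\eps^2.
\]
Letting $\eps$ tend to zero slowly with $k$ proves (ii) and the final assertion.

Conversely, assume (ii). Since $L_1\le L_{M_k}$, we have $\sL[\varphi_k]\to0$ in $L^1(Q)$ and $u(T,\cdot)=G$. For each constant rate matrix $a$,
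\[
-\partial_t\varphi_k-b(x,a)\cdot\nabla\varphi_k-F(t,a,x)\le\sL[\varphi_k].
\]
Passing to the limit in distributions gives $-\partial_tu-b\cdot\nabla u-F\le0$ almost everywhere. Taking the supremum over a countable dense set of matrices proves (i).
\end{proof}

\begin{remark}
Theorem~\ref{th:lower} is consistent with the convergence theorem of \cite{HSC}, which assumes that the exact $L^\infty$-loss vanishes. It does show that the sampling constant in \cite[Proposition 3.1]{HSC} must depend on the network, since \eqref{eq:sub} allows $M_k\to\infty$.
\end{remark}

\subsection{Convex Networks and the DGM with $L^2$-loss}\label{sec:convex}
For a convex Hamiltonian, the classical selection criterion is an upper bound on $\nabla^2\varphi$, as in \cite{LT}. Convexity is a bound in the opposite direction, and it permits exactly the kinks that viscosity solutions cannot have. The regularity of $V$ nevertheless makes it sufficient. Write
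\[
\Delta_s:=\{x\in\Delta:\dist(x,\partial\Delta)\ge s\}.
\]

\begin{theorem}\label{th:convex}
Let $K_0\ge0$. There are $\delta_0,C>0$, depending only on $K_0$ and the MFCP, with the following property. Let $\varphi\in\sC^2(Q)$ satisfy $\nabla^2\varphi\ge-K_0\,\mathrm{Id}$, let $M\ge1$, and let $0<\delta\le\delta_0$. Suppose that
\[
L_M(\varphi)+\Big(\frac{L_M(\varphi)}M\Big)^{2/(d+1)}\le\delta\qquad\text{or}\qquad\tilde L(\varphi)^{2/(d+3)}\le\delta.
\]
Then $\varphi\ge V-C\delta$ on $Q$, and $|\varphi-V|\le C\delta$ on $[0,T]\times\Delta_{\sqrt\delta}$.
\end{theorem}

No bound on $\varphi$ or $D\varphi$, and no upper bound on $\nabla^2\varphi$, is assumed. The proof follows points at which a paraboloid touches $w$ from above. The use of the area formula on this contact set is borrowed from the Alexandrov--Bakelman--Pucci estimate \cite{CaCa}.

\begin{proof}
Constants may now depend on $K_0$. Put $s=\sqrt\delta$. Under either hypothesis, Proposition~\ref{prop:sampling} gives $\sE(s)\le Cs^2$. Since $V\in\sC^{1,1}(Q)$,
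\begin{equation}\label{eq:semi}
w(t,x')\ge w(t,x)+\nabla w(t,x)\cdot(x'-x)-C|x'-x|^2,\qquad x,x'\in\Delta.
\end{equation}
For $t\in[0,T]$ and $y_0\in\Delta_s$, let $\sT$ be the tube formed by the points $(\tau,Y_\tau)$ with $\tau\in[t,T]$ and $Y_t=y\in B(y_0,s)$. Let $\E_y$ denote the average over this ball. By Proposition~\ref{prop:H}(iv), for every measurable $\Theta\ge0$,
\begin{equation}\label{eq:tube}
|\sT|\le Cs^n,\qquad\E_y\int_t^T\Theta(\tau,Y_\tau)\,d\tau\le Cs^{-n}\int_\sT\Theta,\qquad\E_y|w(T,Y_T)|\le C\sE(s).
\end{equation}

\emph{Step 1: the upper bound.} Since $\sB\ge0$, Equation~\eqref{eq:w} gives
\[
w(t,y)\le w(T,Y_T)+\int_t^T|r(\tau,Y_\tau)|\,d\tau.
\]
Thus $\E_yw(t,y)\le Cs^2$. Averaging \eqref{eq:semi} with $x=y_0$ yields
\begin{equation}\label{eq:above}
w\le C_1s^2\qquad\text{on }[0,T]\times\Delta_s.
\end{equation}

\emph{Step 2: the residual at contact points.} Define the locally Lipschitz function
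\[
U(\tau,y):=\min_{x\in\Delta_s}\{C_1s^2-w(\tau,x)+|x-y|^2\}.
\]
By \eqref{eq:above}, every minimizer satisfies $|x-y|^2\le U(\tau,y)$. The minimizer is unique wherever $U$ is differentiable, because there $\nabla U=2(y-x)$. Call a minimizer \emph{interior} if it lies in the interior of $\Delta_s$. In that case $\nabla w(\tau,x)=2(x-y)$, that is,
\[
(\tau,y)=\Phi(\tau,x):=\big(\tau,\ x-\tfrac12\nabla w(\tau,x)\big).
\]
Let $\mathcal K$ be the Borel set of points $(\tau,x)$ such that $x$ is an interior minimizer for $U(\Phi(\tau,x))$. The map $\Phi$ is Lipschitz. Almost everywhere on $\mathcal K$, the eigenvalues of $\nabla^2w$ lie in $[-C,2]$, by \eqref{eq:semi} and minimality. Hence the weight
\[
\omega:=|\det D\Phi|\,\mathbf 1_{\mathcal K\cap\Phi^{-1}(\sT)}
\]
is bounded by $C$. The area formula and almost everywhere uniqueness give $\int\omega\le|\sT|$.

Let $\bar r(\tau,y)$ be the sum of $|r(\tau,x)|$ over the interior minimizers. By the area formula again,
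\[
\int_\sT\bar r=\int_Q|r|\,\omega\le Cs^n\sE(s).
\]
By \eqref{eq:tube}, we can therefore choose $y\in B(y_0,s)$ whose trajectory satisfies
\begin{equation}\label{eq:good}
|w(T,Y_T)|+\int_t^T\bar r(\tau,Y_\tau)\,d\tau\le Cs^2.
\end{equation}

\emph{Step 3: the lower bound.} Suppose that $y_0\in\Delta_{Ns}$, where $N$ is a large constant to be fixed. Then $\dist(Y_\tau,\partial\Delta)\ge c(N-1)s\ge s$. The function $g(\tau):=U(\tau,Y_\tau)$ is Lipschitz, and testing with $x=Y_T$ gives $g(T)\le Cs^2$. At almost every time at which there is an interior minimizer $x$, Equation~\eqref{eq:w} gives
\begin{align*}
g'(\tau)&=-\partial_tw(\tau,x)-2(x-Y_\tau)\cdot\beta(\tau,Y_\tau)\\
&=r(\tau,x)-\sB(\tau,x)+2(x-Y_\tau)\cdot\big(\beta(\tau,x)-\beta(\tau,Y_\tau)\big)\\
&\ge-\bar r(\tau,Y_\tau)-Cg(\tau).
\end{align*}
In the last line we used $|\nabla w(\tau,x)|^2=4|x-Y_\tau|^2\le4g(\tau)$. By Gronwall's inequality and \eqref{eq:good}, $g\le C_2s^2$ on any interval $[\tau_0,T]$ on which all minimizers are interior. The constant $C_2$ does not depend on $N$, and we may take it so that $g(T)\le C_2s^2$.

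Fix $N$ with $c(N-1)>1+\sqrt{2C_2}$. Then $g(\tau)\le2C_2s^2$ forces all minimizers at time $\tau$ to be interior. By continuity, $g\le C_2s^2$ on all of $[t,T]$. A minimizer $x$ at time $t$ therefore satisfies
\[
|x-y_0|\le Cs,\qquad|\nabla w(t,x)|\le Cs,\qquad w(t,x)\ge-Cs^2.
\]
If $\delta_0$ is small, every $x'\in\Delta$ lies within $Cs$ of some $y_0\in\Delta_{Ns}$. Inequality \eqref{eq:semi} now gives $w(t,x')\ge-Cs^2$. Together with \eqref{eq:above}, this proves the theorem.
\end{proof}

\begin{remark}
Convex networks with arbitrarily small loss exist. Indeed, $V(t,\cdot)$ is convex, because in the flux variables of Assumption C the dynamics and constraints are linear and the cost is convex. It suffices to smooth $V$ by \eqref{eq:moll}, add a small multiple of $|x|^2$, and apply Proposition~\ref{prop:hornik}.
\end{remark}

\section{Optimality of the Rates}\label{sec:example}
The power $K^2$ in \eqref{eq:upper2} cannot be replaced by $K^\alpha$ with $0\le\alpha<2$. Such a bound would give convergence for $M_k=\lceil K_k^\gamma\rceil$ whenever $\gamma>\alpha(d-1)/2$, contrary to Corollary~\ref{cor:critical}. One example accounts for the other exponents.

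\begin{example}
Let $Y$ be the trajectory of $\beta$ that starts from the barycenter at time $0$. Let $\chi$ be a smooth function supported in the unit ball of $\R^n$, with $0\le\chi\le\chi(0)=1$. For small $s$, set
\[
\varphi_s(t,x):=V(t,x)-s^2\chi\Big(\frac{x-Y_t}s\Big).
\]
The error is $s^2$, and it is attained at a fixed distance from $\partial\Delta$. The gradient $\nabla\varphi_s$ is Lipschitz in $x$, uniformly in $s$. By \eqref{eq:w},
\[
r=\sB-(\beta(t,x)-\beta(t,Y_t))\cdot\nabla w=O(s^2).
\]
The residual and the terminal error are both supported on sets of measure $O(s^{d-1})$. Hence
\[
L_M(\varphi_s)\le CMs^{d+1},\qquad\tilde L(\varphi_s)\le Cs^{d+3}.
\]
By \eqref{eq:moll} and Proposition~\ref{prop:hornik}, there are networks that satisfy the same bounds, have error at least $s^2/2$, and have curvature at most a fixed constant $K_*$.

Letting $s\to0$ with $M$ fixed shows that the exponents $2/(d+1)$ and $2/(d+3)$ in Theorems~\ref{th:upper} and~\ref{th:convex} cannot be increased when $K,K_0\ge K_*$. Taking instead $s=\theta M^{-1/(d-1)}$ gives $L_M\le C\theta^{d-1}s^2$. Since $\theta$ can be any small constant, the term $M^{-2/(d-1)}$ in \eqref{eq:upper2} cannot be replaced by $o(M^{-2/(d-1)})$, even for fixed $K\ge K_*$.
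\end{example}

\section{Conclusion}
For networks of curvature $K$, the sampled loss of the uniform DGM identifies the value function once the batch size is of order $K^{d-1}$. With any smaller power of $K$, it cannot distinguish the value function from any other Lipschitz subsolution. A convexity constraint, which the value function itself satisfies, removes this requirement and makes the original $L^2$-loss sufficient in the interior of the simplex.

These results concern population losses. We do not analyze the optimizer, bound the width of the networks in Theorem~\ref{th:lower}, or track the dependence of the constants on $d$. We also leave open the narrow range of batch sizes that are $o(K^{d-1})$ but fail \eqref{eq:sub}, such as $K^{d-1}/\log K$.

\end{document}
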